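# A level bundle method for constrained nonsmooth nonconvex optimization with inexact information, and its oracle complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize a lower-$C^1$ function under a lower-$C^1$ constraint on a compact convex set, when values and subgradients carry unknown bounded errors. Lv, Pang and Meng obtained an approximate local optimality estimate for the cluster points of a proximal bundle method, assuming that its convexification parameters stay bounded. We give a level bundle method that needs neither this assumption nor any problem constant. It satisfies their estimate at all radii simultaneously, with an explicit remainder of order $T^{-1/3}$ once the number $T$ of oracle calls is large enough. For exact oracles in high dimension, the resulting complexity of approaching a feasible Fritz John point is optimal among randomized methods, up to absolute constants in the tolerances. This holds for every concave modulus of nonconvexity and arbitrarily large initial gaps. If the constraint is absent, or infeasible stationary points are accepted, a second method has a cost sublinear in the gap. It needs a feasible start, Lipschitz and gap bounds, and small value errors. In particular, the restriction on the gap in recent lower bounds for weakly convex minimization cannot be removed.

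**Keywords** Constrained optimization · Nonconvex optimization · Nonsmooth optimization · Inexact oracle · Level bundle method · Oracle complexity

**Mathematics Subject Classification** 90C26 · 49J52 · 90C60

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathcal X}\ f(x)\quad\text{s.t.}\quad c(x)\le 0, \tag{1.1}$$

where $\mathcal X\subset\mathbf R^n$ is convex and compact and $f,c$ are locally Lipschitz. An oracle returns values with error at most $\bar\sigma$ and subgradients with error at most $\bar\varepsilon$. Neither bound is known. Such oracles arise when $f$ or $c$ is the value of an inner maximization, as in semi-infinite programming.

Inexact bundle methods for nonconvex problems without a functional constraint were studied by Noll [23] and by Hare, Sagastizábal and Solodov [9]; see also [11]. Lv, Pang and Meng [20] treated (1.1) with lower-$C^1$ data. For a point $x$ with oracle values $\hat f,\hat c$, define the improvement function

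$$H_x(y):=\begin{cases}\max\{f(y)-\hat f,\ c(y)\},&\hat c\le0,\\ c(y)-\hat c,&\hat c>0.\end{cases} \tag{1.2}$$

Their main result [20, Theorem 5.1] concerns a cluster point $x^*$, taken with the limiting oracle values. It says that for each $\theta>0$ there is some $\rho>0$ with

$$H_{x^*}(y)\ge-(\theta+\bar\varepsilon)\rho-\bar\sigma\qquad\text{for all }y\in\mathcal X\cap B_\rho(x^*). \tag{1.3}$$

(We read all its items on this ball, which is where its proof derives them.) The radius is unspecified and no rate is given. As in [9], the convexification parameters generated by the method are assumed to be bounded. A condition on penalty parameters, involving the unknown limit, is also used.

Complexity bounds are known under stronger assumptions. For a $\mu$-weakly convex, $L$-Lipschitz objective with initial gap $\Delta$, an $\epsilon$-stationary point of the Moreau envelope can be found in $O(\mu L^2\Delta\epsilon^{-4})$ calls [5,18]. Jia and Grimmer [12] obtained the order $\epsilon^{-4}$ with weakly convex constraints. Bounds for Goldstein stationarity are given in [8,14,15]. These results do not cover unknown adversarial errors. Li and Pan [17] and Liu and Wu [19] proved that $\mu L^2\Delta\epsilon^{-4}$ is optimal provided $\Delta\le(L^2/\mu)\exp(L^2/(C\epsilon^2))$. How far the linear dependence on $\Delta$ persists is the question studied in [19].

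We prove three results. Below, $\omega$ is a modulus of nonconvexity of $f$ and $c$, defined in (2.1). Every lower-$C^1$ pair has a concave modulus with $\omega(0)=0$.

1. **An estimate at all radii (Theorem 5.1).** The only inputs of our method are a starting point and an arbitrary $\gamma_0>0$. Along a doubling sequence of budgets $T$ it produces points $x$ with
$$H_x(y)\ge-\bar\sigma-(\bar\varepsilon+\omega(d))d-3\Big(\frac{L^2(\Delta+3\gamma_0)d^2}{T}\Big)^{1/3},\qquad d=\|y-x\|.$$
This holds for all $y\in\mathcal X$ within an explicit radius that grows like $\sqrt T$. Its cluster points satisfy (1.3) for every $\rho$ with $\omega(\rho)\le\theta$, with no assumption on the iterates.

2. **A matching lower bound (Theorem 6.1).** Let $\omega$ be concave, $\theta=\omega(r)\le L$ and $\theta r\le\Delta$, and let the oracle be exact. From a feasible start, $L^2\Delta/(\theta^3r)$ calls bring our method, with $\gamma_0=\Delta$, near a feasible Fritz John point with residual $O(\theta)$. In high dimension, no randomized method improves on the tolerances by more than an absolute factor. There is no upper restriction on $\Delta$.

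3. **A sublinear bound when feasibility is not enforced (Theorem 7.1).** Suppose the start is feasible, $L$ and $\Delta$ are known, and the value errors are small. If either branch of (1.2) is accepted, then $o(\Delta)$ calls suffice at fixed tolerances, in every dimension. For unconstrained weakly convex problems with an exact oracle, the bound $\mu L^2\Delta\epsilon^{-4}$ improves by the factor $\exp\big(-C^{-1}(\epsilon^2L^{-2}\log(\mu\Delta/\epsilon^2))^{1/3}\big)$.

The results concern new algorithms. We do not settle whether the parameters of the algorithm in [20] stay bounded.

Several ingredients are borrowed. Projections onto level sets of a model, and their analysis by decreasing distances, come from [16,24]. Halving a target gap is used in [7], and deterministic noise in subgradient methods is studied in [21]. The improvement function and the form of the acceptance test follow [20,25]. Our additional device is to demand a decrease proportional to the number of calls spent since the last serious step. The lower bound uses max-affine blocks [22], combined through a Euclidean norm as in [17], and random rotations [2,26]. We add a constraint that confines the feasible set to a hidden corridor. The third result combines the pattern move of Hooke and Jeeves [10] with the classical fact that a Lipschitz curve in Hilbert space is nearly affine at most scales [1,13].

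Section 2 fixes the setting and Sect. 3 states the method. Section 4 treats serious and null steps, and Sect. 5 proves convergence. Sections 6 and 7 contain the lower bound and the sublinear method.

## 2 Background, assumptions and notation

We write $B_\rho(x)$ for the closed Euclidean ball, $\partial$ for the Clarke subdifferential, $N_{\mathcal X}$ for the normal cone, and $s_+=\max\{s,0\}$. The letters $C,C_0,C_1,\dots$ denote positive absolute constants, and $C$ may change from line to line.

### 2.1 Background and assumptions

The functions $f,c$ are locally Lipschitz on an open set containing $\mathcal X$. Let $L>0$ bound the norms of their subgradients on $\mathcal X$ and of all vectors returned by the oracle.

A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that

$$\varphi(y)\ge\varphi(z)+\langle q,y-z\rangle-\omega(\|y-z\|)\|y-z\| \tag{2.1}$$

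for $\varphi\in\{f,c\}$, $y,z\in\mathcal X$ and $q\in\partial\varphi(z)$. The constant $2L$ is always a modulus. For $\mu$-weakly convex data, $\omega(t)=\mu t/2$ is one.

**Lemma 2.1** *If $f$ and $c$ are lower-$C^1$, they have a concave modulus with $\omega(0)=0$.*

*Proof* By the characterization of lower-$C^1$ functions in [4] (see [20, (2.3)]), for each $\theta>0$ every point has a neighborhood on which (2.1) holds with the constant $\theta$ in place of $\omega$. By compactness there is $\rho_\theta>0$ such that this holds for all $y,z\in\mathcal X$ with $\|y-z\|\le\rho_\theta$. Take $\omega(t)=\inf_{\theta>0}(\theta+2Lt/\rho_\theta)$. □

### 2.2 Available information

At $z\in\mathcal X$ the oracle returns, for $\varphi\in\{f,c\}$, a number $\varphi^z$ and a vector $g_\varphi^z$ with

$$|\varphi^z-\varphi(z)|\le\bar\sigma,\qquad \operatorname{dist}(g^z_\varphi,\partial\varphi(z))\le\bar\varepsilon .$$

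The errors may be adversarial and may change when a point is queried again. Put

$$e(d):=\bar\sigma+(\bar\varepsilon+\omega(d))d .$$

This function is continuous and nondecreasing, and (2.1) gives

$$\varphi^z+\langle g_\varphi^z,y-z\rangle\le\varphi(y)+e(\|y-z\|)\qquad(y\in\mathcal X). \tag{2.2}$$

Let $f^{\rm in},c^{\rm in}$ be the oracle values at the starting point. We call the start *feasible* if $c^{\rm in}\le0$. The *gap* $\Delta$ is any positive number with

$$\Delta\ge\begin{cases}f^{\rm in}-\inf_{\mathcal X}f+\bar\sigma,&c^{\rm in}\le0,\\ c^{\rm in}+\sup_{\mathcal X}f-\inf_{\mathcal X}f+2\bar\sigma,&c^{\rm in}>0.\end{cases} \tag{2.3}$$

A point $z\in\mathcal X$ is a *$(\theta,E)$-FJ point* if $c(z)\le\bar\sigma$ and there is $\lambda\in[0,1]$ such that

$$\operatorname{dist}\big(0,(1-\lambda)\partial f(z)+\lambda\partial c(z)+N_{\mathcal X}(z)\big)\le\theta,\qquad \lambda=0\ \text{ or }\ c(z)\ge-E .$$

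The argument of Ekeland's principle [6] connects this notion with (1.3).

**Lemma 2.2** *Let $x\in\mathcal X$ have oracle values $\hat f,\hat c$. Suppose that $H_x\ge-E$ on $\mathcal X\cap B_\rho(x)$, and let $\theta>(E+\bar\sigma)/\rho$. If $\hat c\le0$, then $B_\rho(x)$ contains a $(\theta,E)$-FJ point. If $\hat c>0$, it contains a point $z\in\mathcal X$ with $\operatorname{dist}(0,\partial c(z)+N_{\mathcal X}(z))\le\theta$.*

*Proof* Let $z$ minimize $H_x+\theta\|\cdot-x\|$ on $\mathcal X\cap B_\rho(x)$. Then
$$-E+\theta\|z-x\|\le H_x(z)+\theta\|z-x\|\le H_x(x)\le\bar\sigma .$$
Hence $\|z-x\|<\rho$, and so $0\in\partial H_x(z)+B_\theta(0)+N_{\mathcal X}(z)$. This settles the case $\hat c>0$. If $\hat c\le0$, apply the subdifferential rule for a maximum. We have $c(z)\le H_x(z)\le\bar\sigma$, and $c$ receives positive weight only if $c(z)=H_x(z)\ge-E$. □

## 3 Defining the inexact algorithm

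### 3.1 The model

The method keeps a stability center $x$ together with its oracle answer, whose values are $\hat f,\hat c$. Trial points $y^0=x,y^1,\dots$ have oracle answers $f^j,c^j,g_f^j,g_c^j$. At $y^0$ the stored answer is used.

If $\hat c>0$, put $h^j=c^j-\hat c$ and $g^j=g_c^j$. If $\hat c\le0$, put $h^j=\max\{f^j-\hat f,c^j\}$, and let $g^j$ be the oracle vector of a term attaining this maximum. In both cases $h^0=0$. The cuts and the model are

$$l_j(y):=h^j+\langle g^j,y-y^j\rangle,\qquad \Psi_j:=\max_{i\in\mathcal B_j}l_i,\qquad j\in\mathcal B_j\subset\{0,\dots,j\}.$$

The cuts are neither shifted nor tilted, and $\mathcal B_j=\{j\}$ is allowed. By (2.2),

$$l_j(y)\le H_x(y)+e(\|y-y^j\|)\qquad(y\in\mathcal X). \tag{3.1}$$

For $a\ge0$, the point $y^j$ *passes the test with margin $a$* if

$$\begin{cases}f^j\le\hat f-a\ \text{ and }\ c^j\le0,&\text{when }\hat c\le0,\\ c^j\le\hat c-a,&\text{when }\hat c>0.\end{cases} \tag{3.2}$$

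If it fails, then $h^j>-a$.

### 3.2 Inexact level bundle method

A *cycle* takes a center $x$, a closed convex set $Z$ with $x\in Z\subset\mathcal X$, an integer $M\ge1$, and numbers $0\le a_j<\ell_j$ for $j\ge0$.

**Step 0** *Initialization.* Set $j=0$, $y^0=x$ and $\mathcal B_0=\{0\}$.

**Step 1** *Trial point.* Let $Y_j=\{y\in Z:\Psi_j(y)\le-\ell_j\}$. If $Y_j$ is empty, stop and declare the cycle *null*. Otherwise let $y^{j+1}$ be the projection of $y^j$ onto $Y_j$, and call the oracle there.

**Step 2** *Acceptance test.* If $y^{j+1}$ passes (3.2) with margin $a_{j+1}$, make it the center, stop, and declare the cycle *serious*.

**Step 3** *Bundle management.* Increase $j$ by one. If $j=M$, stop and declare the cycle *null*. Otherwise choose $\mathcal B_j$ and go to Step 1.

A cycle makes at most $M$ oracle calls.

**Algorithm 3.1** Choose a starting center in $\mathcal X$ and $\gamma_0>0$, and call the oracle at the center. For $p=0,1,2,\dots$, perform *stage $p$* as follows. Put $\gamma_p=2^{-p}\gamma_0$, and run cycles with

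$$Z=\mathcal X,\qquad M=2^p,\qquad a_j=j\gamma_p,\qquad \ell_j=(2j+1)\gamma_p$$

until one is null. Record the center as $x^p$, with its oracle values $\hat f^p,\hat c^p$.

By (3.2), once a center has $\hat c\le0$, so do all later centers.

## 4 Asymptotic analysis

The serious cycles determine the cost of a stage. The final null cycle determines the quality of its output.

### 4.1 Serious steps

Put $\Gamma:=\Delta+3\gamma_0$ and $T_p:=\Gamma/\gamma_p=2^p\Gamma/\gamma_0$.

**Theorem 4.1** *Algorithm 3.1 completes stages $0,\dots,p$ with at most $T_p$ oracle calls in total.*

*Proof* In these stages, a serious cycle with $i$ calls lowers $\hat c$ (if $\hat c>0$) or $\hat f$ (if $\hat c\le0$) by at least $i\gamma_p$. At most one cycle passes from $\hat c>0$ to $\hat c\le0$, and it makes at most $2^p$ calls. By (2.3), the decreases in the other serious cycles sum to at most $\Delta$. These cycles therefore make at most $\Delta/\gamma_p$ calls. The initial call and the $p+1$ null cycles account for at most $1+\sum_{i\le p}2^i=2^{p+1}$ calls. The total is at most $3\cdot2^p+\Delta/\gamma_p=T_p$. □

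### 4.2 Consecutive null steps

If $y$ is much better than the center, the trial points move towards $y$. The errors of the cuts at $y$ then never exceed their initial bound.

**Lemma 4.1** *Consider a null cycle with center $x$. Let $y\in Z$, $d=\|y-x\|$ and $V=-H_x(y)-e(d)$. If $0\le J\le M$ and $\ell_j\le V$ for all $j<J$, then*

$$\sum_{j<J}(\ell_j-a_j)^2\le L^2d^2 .$$

*Proof* Let $j<J$, and suppose that $y^0,\dots,y^j$ have been generated and lie in $B_d(y)$. This is true for $j=0$. By (3.1),
$$\Psi_j(y)\le H_x(y)+e(d)=-V\le-\ell_j .$$
Thus $y\in Y_j$, the point $y^{j+1}$ is generated, and
$$\|y^{j+1}-y\|^2\le\|y^j-y\|^2-\|y^{j+1}-y^j\|^2. \tag{4.1}$$
In particular $y^{j+1}\in B_d(y)$, so the induction continues. Since $h^0=0$ and every test fails, $h^j\ge-a_j$. Therefore
$$-\ell_j\ge l_j(y^{j+1})\ge-a_j-L\|y^{j+1}-y^j\| .$$
Insert this bound on the step length in (4.1) and sum over $j<J$. □

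**Theorem 4.2** *If $y\in\mathcal X$ and $d=\|y-x^p\|\le2^{p/2}\gamma_0/(2L)$, then*

$$H_{x^p}(y)\ge-e(d)-3(L^2d^2\gamma_p)^{1/3}.$$

*Proof* Consider the null cycle of stage $p$, and write $\gamma=\gamma_p$ and $M=2^p$. Define $V$ as in Lemma 4.1. We may assume $V>0$. Let $J$ be the number of indices $0\le j<M$ with $(2j+1)\gamma\le V$. Since $\ell_j-a_j=(j+1)\gamma$, the lemma gives
$$\gamma^2J(J+1)(2J+1)/6\le L^2d^2 .$$
By assumption $L^2d^2\le\gamma^2M^3/4$. Hence $J<M$, and so $V<(2J+1)\gamma$.

If $J\ge1$, then $(2J+1)^2\le\frac92J(J+1)$, which yields $V^3\le27L^2d^2\gamma$. If $J=0$, then $V<\gamma$, while (3.1) gives $V\le-l_0(y)\le Ld$. In this case $V^3\le L^2d^2\gamma$. □

## 5 Convergence results

**Theorem 5.1** *Let $f,c$ be locally Lipschitz with modulus $\omega$, and let the oracle be as in Sect. 2.2. For any start and any $\gamma_0>0$, Algorithm 3.1 has the following properties.*

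(i) *The point $x^p$ is obtained within $T_p$ calls. For every $y\in\mathcal X$ with $d=\|y-x^p\|\le2^{p/2}\gamma_0/(2L)$,*
$$H_{x^p}(y)\ge-\bar\sigma-(\bar\varepsilon+\omega(d))d-3\Big(\frac{L^2\Gamma d^2}{T_p}\Big)^{1/3}. \tag{5.1}$$

(ii) *Let $(x^*,f^*,c^*)$ be a cluster point of $(x^p,\hat f^p,\hat c^p)$. For every $y\in\mathcal X$,*
$$\begin{aligned}\max\{f(y)-f^*,c(y)\}&\ge-e(\|y-x^*\|)&&\text{if }c^*\le0,\\ c(y)-c^*&\ge-e(\|y-x^*\|)&&\text{if }c^*>0.\end{aligned}$$
*In particular, (1.3) holds whenever $\omega(\rho)\le\theta$. For lower-$C^1$ data, $\omega$ can be chosen so that such a $\rho>0$ exists for every $\theta>0$.*

*Proof* Item (i) combines Theorems 4.1 and 4.2. For (ii), fix $y$ and pass to the limit in (5.1) along the subsequence. If $c^*>0$, the second branch of (1.2) applies for all large $p$ in it. If $c^*\le0$, use the bound $H_{x^p}(y)\le\max\{f(y)-\hat f^p,c(y)\}$, which holds in both branches. The last assertion is Lemma 2.1. □

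Item (ii) implies inequality (5.2) of [20] for all values of the penalty parameters that occur there.

**Corollary 5.1** *Let the oracle be exact and the start feasible. Suppose that $r>0$, $\theta=\omega(r)>0$, $\theta r\le\Delta$ and*

$$T:=\frac{L^2\Delta}{\theta^3r}\ge4 .$$

*Take $\gamma_0=\Delta$, and choose $p$ with $T/2<T_p\le T$. Then $x^p$ is feasible and is found within $T$ calls. With $\rho=r/6$, we have $H_{x^p}\ge-12\theta\rho$ on $\mathcal X\cap B_\rho(x^p)$, and this ball contains a $(13\theta,2\theta r)$-FJ point.*

*Proof* Here $\Gamma=4\Delta$, $2^p>T/8$ and $\Delta\sqrt T/L\ge r$. The radius in Theorem 5.1(i) therefore exceeds $r/6$. For $d\le r/6$, the error in (5.1) is at most $\big(\frac16+3(2/9)^{1/3}\big)\theta r\le2\theta r$. Apply Lemma 2.2. □

The run does not depend on $\omega$ or $r$, so one run achieves these bounds for every modulus of the data.

*Remark 5.1* The coefficients of $\bar\sigma$ and $\bar\varepsilon d$ in (5.1) cannot be lowered in a dimension-free bound for deterministic methods. Let $\mathcal X=B_R(0)$ with $n\ge T+2$, and let $c$ be a sufficiently negative constant. Answer each query on $f$ with the value $\bar\sigma$ and the vector $0$. Choose a unit vector $u$ orthogonal to the $T$ queries and to the output $x$. The answers are valid for $f=-\bar\varepsilon\langle u,\cdot\rangle$, for which $\omega=0$. The projection $y$ of $x+du$ onto $\mathcal X$ satisfies $\|y-x\|\le d$ and
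$$H_x(y)\le-\bar\sigma-\bar\varepsilon dR/\sqrt{R^2+d^2}.$$
The ratio $R/d$ can be taken as large as we like.

## 6 Worst-case examples

A method may now be randomized. It makes its queries and gives its output in $\mathcal X$. The oracle is exact and may return entire subdifferentials.

**Theorem 6.1** *There is an absolute constant $C_0$ with the following property. Let $\omega$ be continuous, concave and nondecreasing with $\omega(0)=0$. Let $L,\Delta,r>0$ satisfy $0<\theta:=\omega(r)\le L$ and $\theta r\le\Delta$.*

*Then there are a dimension $n$ and a ball $\mathcal X\subset\mathbf R^n$ such that, for every method making at most $L^2\Delta/(\theta^3r)$ calls, some instance with constant $L$, modulus $\omega$, gap $\Delta$ and feasible start $0$ satisfies the following. With probability at least $9/10$, no $(\theta/C_0,\theta r/C_0)$-FJ point lies within distance $r/2$ of the output.*

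On this event, Lemma 2.2 shows that a feasible output $x$ violates $H_x\ge-\theta\rho/(2C_0)$ somewhere on $\mathcal X\cap B_\rho(x)$, for every $\rho\in(0,r/2]$. Thus both conclusions of Corollary 5.1 are optimal up to absolute constants.

### 6.1 The construction

Let $\psi(s)$ equal $0$ for $s\le0$, $3s^2-2s^3$ on $[0,1]$, and $1$ for $s\ge1$. Put
$$\zeta(s)=\psi(3-|s|),\qquad \chi(s)=\big((4-s^2)_+\big)^2 .$$
All three functions are bounded and have bounded Lipschitz derivatives.

Fix integers $N,K\ge1$ and put $m=1+K(N+1)$. Order the coordinates of $\mathbf R^m$ as
$$\xi=(t;\,z_1,w_1;\,\dots;\,z_K,w_K),\qquad z_k\in\mathbf R^N,\quad t,w_k\in\mathbf R .$$
Write $s_k=t-k-3$ for integers $k$. Put $\psi_0=1$, $\psi_k=\psi(w_k-1)$ for $1\le k\le K$, and $\eta_i=(N+1-i)/(2N)$. For $1\le k\le K$ define
$$\begin{aligned}b_k&=6\psi_{k-1}\zeta(s_k)-1,\\ v_k&=\max\Big\{0,\ b_k-w_k,\ \max_{1\le i\le N}\big(b_k+\eta_i-\sqrt N z_{k,i}\big)\Big\},\\ u_k&=\chi(s_k)(1-\psi_k),\end{aligned}$$
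and let $u_0=(t-K-3)_+$. The objective and the constraint are
$$F(\xi)=\max\{-t,-K-5\},\qquad G(\xi)=\|(u_0,\dots,u_K,v_1,\dots,v_K)\|-1 .$$

The objective rewards an increase of $t$. The term $u_k$ blocks the way until $w_k$ is large, and $v_k$ reveals the coordinate $w_k$ only after $N$ others. Note that $G(0)=-1$.

**Lemma 6.1** *Let $\Pi_i$ keep the first $i$ coordinates and set the others to zero. Put $\nu=1/(4N^{3/2})$.*

(i) *$F$ and $G$ are regular and $C\sqrt N$-Lipschitz, with modulus $d\mapsto C\min\{d,1\}$.*

(ii) *For $1\le i\le m$, we have $F=F\circ\Pi_i$ and $G=G\circ\Pi_i$ on the open set $O_i=\{\xi:|\xi_j|<\nu\text{ for all }j\ge i\}$.*

*Proof* The assertions about $F$ are clear.

(i) Let $A=(b_1,\dots,b_K,u_1,\dots,u_K)$. Then $G(\xi)=\Phi(A(\xi),\xi)$, where $\Phi$ is jointly convex, $1$-Lipschitz in its first argument and $\sqrt N$-Lipschitz in its second. The gradients of $b_k$ and $u_k$ are bounded and Lipschitz with absolute constants. They vanish unless $|s_k|<3$, which holds for at most six indices $k$. Hence
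$$\|DA(\xi)\|\le C,\qquad\|DA(\xi)-DA(\xi')\|\le C\min\{\|\xi-\xi'\|,1\}.$$
By the chain rule for a convex function of a $C^1$ map [3, Theorem 2.3.10], $G$ is regular. Its subgradients have the form $q=DA(\xi)^{\rm T}\alpha+q'$ with $(\alpha,q')\in\partial\Phi(A(\xi),\xi)$, and $\|\alpha\|\le1$. Convexity of $\Phi$ gives
$$G(\xi')-G(\xi)-\langle q,\xi'-\xi\rangle\ge-\|A(\xi')-A(\xi)-DA(\xi)(\xi'-\xi)\| ,$$
which proves (i).

(ii) On $O_1$ all $s_k<-3$ and $G=-1$. Now let coordinate $i$ belong to block $k$. On $O_i$ we have $\psi_l=0$ for $l\ge k$, so $b_l=-1$ and $v_l=0$ for $l>k$. Only $v_k$ can still depend on coordinates after $i$. Its offsets $\eta_1,\dots,\eta_N,0$ decrease in steps of $1/(2N)=2\sqrt N\nu$. Thus the piece belonging to coordinate $i$ dominates all later pieces. Since $\Pi_iO_i\subset O_i$, the claim follows. □

**Lemma 6.2** *There are an absolute constant $C_1$ and a number $B=B(N,K)>0$ with the following property. Suppose that $G(\xi)\le0$ and $w_K\le1$. Let $q\in(1-\lambda)\partial F(\xi)+\lambda\partial G(\xi)$, where $\lambda\in[0,1]$ and either $\lambda=0$ or $G(\xi)\ge-1/2$. Then*

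$$\|q\|\ge2/C_1,\qquad\langle q,\xi\rangle\ge-B .$$

*Proof* Feasibility gives $u_k,v_k\le1$ and $t\le K+4$. Let $k_0$ be the integer with $s_{k_0}\in[\frac12,\frac32)$. Then $k_0\le K$. Put $k_1=\max\{k_0,0\}$. We have $\psi_{k_1}\ge2/3$: this is trivial if $k_1=0$, and otherwise it follows from $\chi(s_{k_0})>3$ and $u_{k_0}\le1$.

For $k_1<k\le K$ with $s_k>-2$ we have $\zeta(s_k)=1$. By induction over these indices,
$$b_k\ge3,\qquad w_k\ge b_k-v_k\ge2,\qquad\psi_k=1 .$$
Hence $u_k=0$ for all $k>k_1$. If $t>K+3$, then $s_K>0$ and we obtain $\psi_K\ge2/3$, contrary to $w_K\le1$. So $u_0=0$, and $F=-t$ near $\xi$.

Define a direction $\delta$ with $t$-component $1$, $w_k$-component $\delta_k$ and $z_{k,i}$-components $\delta_k/\sqrt N$, where
$$\delta_k=v_k+|\partial_tb_k|+|\partial_{w_{k-1}}b_k|\,\delta_{k-1}.$$
The last term is absent for $k=1$. We have $\delta_k=v_k$ except for at most six consecutive indices, and for those $\delta_k\le10+9\delta_{k-1}$ (with $\delta_0=0$). Since $\sum v_k^2\le1$, it follows that $\|\delta\|\le C$.

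If $v_k>0$, every active piece of $v_k$ has derivative at most $-v_k$ along $\delta$. If $u_k>0$, then $s_k\ge\frac12$, where $\chi'\le-\chi/2$. As $\delta_k\ge0$, the derivative of $u_k$ along $\delta$ is then at most $-u_k/2$. Therefore, if $G(\xi)\ge-1/2$,
$$G'(\xi;\delta)\le-\tfrac12\|(u,v)\|\le-\tfrac14 .$$
Also $F'(\xi;\delta)=-1$. Regularity gives $\langle q,\delta\rangle\le-1/4$, which proves the first bound.

For the second, feasibility implies that every coordinate other than $t$ is at least $-2$. If such a coordinate exceeds $6$, then $F$ and $G$ are locally independent of it. If $t<0$, then $G$ is locally independent of $t$, so $q_1t\ge0$. Otherwise $0\le t\le K+3$. Hence $q_j\xi_j\ge-C\sqrt N(K+6)$ for every $j$, and we sum over $j$. □

### 6.2 Proof of Theorem 6.1

Take $N=\lceil L^2/\theta^2\rceil$, $K=\lceil\Delta/(\theta r)\rceil$, $R=C_1B$ and $\mathcal X=B_{Rr}(0)\subset\mathbf R^n$. For an $n\times m$ matrix $U$ with orthonormal columns $U_1,\dots,U_m$, put
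$$f(x)=\vartheta rF(U^{\rm T}x/r),\qquad c(x)=\vartheta rG(U^{\rm T}x/r),\qquad\vartheta=\theta/C_2 .$$
Concavity and monotonicity give $\omega(d)\ge\theta\min\{d/r,1\}$. Moreover $N\le2L^2/\theta^2$ and $K+5\le7\Delta/(\theta r)$. By Lemma 6.1(i), for a large absolute $C_2$ the instance has constant $L$, modulus $\omega$ and gap $\Delta$.

We first show that no $x\in\mathcal X$ with $\langle U_m,x\rangle\le r$ is a $(\vartheta/C_1,\vartheta r/2)$-FJ point. At such an FJ point, the residual vectors would have the form $\vartheta(Uq+\kappa x/r)$, with $q$ as in Lemma 6.2. Here $\kappa\ge0$, and $\kappa=0$ unless $\|x\|=Rr$. But
$$\|Uq+\kappa x/r\|^2\ge\|q\|^2-2\kappa B+\kappa^2R^2\ge\|q\|^2-B^2/R^2\ge3/C_1^2 .$$

Now choose $U$ uniformly at random. We may assume that the method makes exactly $T=\lfloor L^2\Delta/(\theta^3r)\rfloor$ calls, so $T+1\le m$. In an auxiliary run, answer the $i$th query $x_i$ using $F\circ\Pi_i$ and $G\circ\Pi_i$ in place of $F$ and $G$. Let $x_{T+1}$ be the output.

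The point $x_i$ depends only on the random seed and on $U_1,\dots,U_{i-1}$. Given these, each $U_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $n-m$. Chebyshev's inequality gives
$$\Pr\big(|\langle U_j,x_i\rangle|\ge\nu r\big)\le\frac{R^2}{\nu^2(n-m)} .$$
Take $n\ge m+10m^2R^2/\nu^2$. With probability at least $9/10$, we have $U^{\rm T}x_i/r\in O_i$ for all $i\le T+1$.

On this event the auxiliary answers are the true ones, by Lemma 6.1(ii), so the auxiliary and true runs coincide. Every $x$ within $r/2$ of the output then satisfies $\langle U_m,x\rangle<\nu r+r/2<r$. Averaging over $U$ gives a fixed instance with the same probability bound. The theorem follows with $C_0=C_2\max\{C_1,2\}$. □

## 7 Results for large initial gaps

Theorem 6.1 asks for a point near the feasible set. The estimate (1.3) also admits points that approximately minimize the constraint violation locally. We show that with this freedom, or without a constraint, the cost is sublinear in $\Delta$.

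In this section $\mathcal X$ need only be closed and convex, provided $L$ and $\Delta$ are finite. An absent constraint is read as $c\equiv-\infty$.

**Theorem 7.1** *Let the start be feasible. Let $\rho>0$, $0<\tau\le L$, $K:=\Delta/(\tau\rho)\ge1$ and $\bar\sigma\le\tau\rho$. A deterministic method with inputs $L,\Delta,\tau,\rho$ finds a point $x$, with its oracle values, such that*

$$H_x(y)\ge-e(\|y-x\|)-\tau\rho\qquad\text{for all }y\in\mathcal X\cap B_\rho(x). \tag{7.1}$$

*The number of oracle calls is at most*

$$C\,\frac{L^2\Delta}{\tau^3\rho}\,\exp\Big(-\frac1C\Big(\frac{\log K}{Q^2}\Big)^{1/3}\Big),$$

*where $Q=2L/\tau$ if there is no constraint, and $Q=4(L/\tau+3)L/\tau$ otherwise. In the latter case the output may have $\hat c>0$.*

### 7.1 Descent routines and extrapolation

Put $D_0=\tau\rho/2$. Let $\kappa=0$ if there is no constraint, and $\kappa=2L/\tau+5$ otherwise. A *state* is a point of $\mathcal X$ together with an oracle answer. Its *merit* is
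$$P=\hat f\quad\text{if }\hat c\le0,\qquad P=\hat f+\kappa(\hat c+D_0)\quad\text{if }\hat c>0 .$$
The function $f+\kappa c_+$ is $\Lambda$-Lipschitz on $\mathcal X$, where $\Lambda=(1+\kappa)L$. Note that $Q=\Lambda\rho/D_0$. The merit differs from this function by at most
$$s:=3(1+\kappa)D_0\le2QD_0 .$$
By (2.3), the merit never falls more than $\Delta$ below its initial value.

A *$(D,R,W)$-routine* starts from any state and does one of two things. Either it *halts* at a state satisfying (7.1), or it *returns* a state within distance $R$ whose merit is lower by at least $D$. If it returns, it has made at most $W$ calls.

**Lemma 7.1** *One cycle with $Z=\mathcal X\cap B_\rho(x)$, $a_j=D_0$, $\ell_j=2D_0$ and $M=\lfloor4L^2/\tau^2\rfloor+1$ is a $(D_0,\rho,M)$-routine.*

*Proof* Since $MD_0^2>L^2\rho^2$, Lemma 4.1 shows that the center of a null cycle satisfies (7.1). A serious cycle from a center with $\hat c\le0$ lowers $P$ by at least $D_0$. From a center with $\hat c>0$, it lowers the penalty term by at least $\kappa D_0$. It raises $\hat f$ by at most $L\rho+2\bar\sigma\le(\kappa-1)D_0$. □

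The next lemma gives up a small fraction of the decrease and saves a fixed fraction of the calls.

**Lemma 7.2** *Suppose a $(D,R,W)$-routine is given, with $W\ge4$ and $D\le\Lambda R$. Let $0<\eta\le1/2$ satisfy $s\le\eta D/16$. Put $\beta=\eta D/(16\Lambda R)$, and let $J\ge12/\beta^2$ be an integer. Then there is a*

$$\big((1-\eta)2^JD,\ 2^JR,\ \tfrac34\,2^JW\big)\text{-routine}.$$

*Whether it halts or returns, it invokes the given routine at most $2^J$ times and makes at most $2^J$ other calls.*

*Proof* Define $\mathrm{Move}(x,j)$ recursively. For $j=0$ it is the given routine. For $j\ge1$:

1. Compute $x'=\mathrm{Move}(x,j-1)$.
2. Call the oracle at the projection $z$ of $2x'-x$ onto $\mathcal X$.
3. If $P(z)\le P(x')-(1-\eta)2^{j-1}D$, return $z$. We call this a *jump*. Otherwise return $x''=\mathrm{Move}(x',j-1)$.

If the given routine halts, everything halts. The new routine is $\mathrm{Move}(\cdot,J)$, and the last assertion of the lemma is clear.

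Consider an execution that returns. It forms a binary tree. An invocation of height $j\ge1$ has two children of height $j-1$. The left child is an invocation, and the right child is an invocation or a jump. Jumps are leaves.

For a node of height $j$, let $2^j\phi$ be the number of uses of the given routine within it, and let $2^jRu$ be its displacement vector. A jump has $\phi=0$. The pair $(u,\phi)$ of a parent is the average of the pairs $(u^-,\phi^-)$ and $(u^+,\phi^+)$ of its left and right children. Since $\|z-x'\|\le\|x'-x\|$, induction gives $\|u\|\le1$. Induction also shows that a node lowers the merit by at least
$$2^jD(1-\eta+\eta\phi). \tag{7.2}$$
This proves the claims on decrease and distance.

We claim that at every node of height $j\ge1$ with $\phi\ge1/3$,
$$\|(u^\pm,\phi^\pm)-(u,\phi)\|\ge\beta. \tag{7.3}$$
Such a node is not a jump. If $\phi^+<1/4$, then $|\phi^\pm-\phi|>1/12\ge\beta$. If $\phi^+\ge1/4$, then $z$ was rejected, and (7.2) for the right child gives
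$$P(z)-P(x'')\ge2^{j-1}\eta D/4 .$$
On the other hand, $\|z-x''\|\le\|2x'-x-x''\|=2^{j-1}R\|u^--u^+\|$. Thus
$$2^{j-1}\Lambda R\|u^--u^+\|\ge2^{j-1}\eta D/4-2s\ge2^{j-1}\eta D/8 .$$
So $\|u^--u^+\|\ge2\beta$, which proves (7.3).

Walk down from the root, choosing each child with probability $1/2$. Stop when $\phi<1/3$ or the height is $0$. Along this walk $(u,\phi)$ is a martingale whose squared norm is at most $2$. By (7.3) and the orthogonality of its increments, the expected number of steps is at most $2/\beta^2$. The walk therefore makes all $J$ steps with probability at most $2/(\beta^2J)\le1/6$.

Taking the expectation of the final $\phi$, we get $\phi\le1/3+1/6=1/2$ at the root. The number of oracle calls is thus at most $2^{J-1}W+2^J\le\frac342^JW$. □

### 7.2 Proof of Theorem 7.1

Let $m\ge1$ be an integer, and put
$$\eta=\frac1{2m},\qquad k=\lceil64mQ\rceil,\qquad J=\lceil12(64mQ)^2\rceil,\qquad S=k2^{mJ}.$$
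Repeating the routine of Lemma 7.1 $k$ times gives a $(kD_0,k\rho,kM)$-routine, and $s\le\eta kD_0/16$.

Apply Lemma 7.2 $m$ times. The parameters $D$ and $W$ do not decrease. Since $(1-\eta)^m\ge1/2$, the ratio $D/(\Lambda R)$ stays in $[1/(2Q),1/Q]$. Hence $\beta\ge1/(64mQ)$, and the hypotheses hold each time. We obtain an
$$\big(SD_0/2,\ S\rho,\ (3/4)^mSM\big)\text{-routine}.$$
By the last assertion of Lemma 7.2, a halting execution of it makes at most $2^mSM$ calls.

There is an absolute $C_3$ with $\log(3^mS)\le C_3m^3Q^2$. Choose
$$m=\Big\lfloor\Big(\frac{\log K}{C_3Q^2}\Big)^{1/3}\Big\rfloor .$$
If $m\ge1$, then $3^mS\le K$. Repeat the routine until it halts. It returns at most $\Delta/(SD_0/2)=4K/S$ times, so the number of calls is at most
$$1+4(3/4)^mKM+2^mSM\le6(3/4)^mKM .$$
If $m=0$, repeat the routine of Lemma 7.1 instead, at a cost of at most $1+(2K+1)M\le6KM$ calls. Since $M\le5L^2/\tau^2$, the theorem follows. □

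### 7.3 Comparison with the bounds for weakly convex problems

Let $f_{1/(2\mu)}(x)=\min_y\{f(y)+\mu\|y-x\|^2\}$ denote the Moreau envelope.

**Corollary 7.1** *Let $f:\mathbf R^n\to\mathbf R$ be $\mu$-weakly convex and $L$-Lipschitz, with initial gap at most $\Delta$ and an exact oracle. Let $0<\epsilon\le\min\{L,\sqrt{\mu\Delta}\}$. A deterministic method with inputs $\mu,L,\Delta,\epsilon$ finds $x$ with $\|\nabla f_{1/(2\mu)}(x)\|\le\epsilon$ using at most*

$$C\,\frac{\mu L^2\Delta}{\epsilon^4}\exp\Big(-\frac1C\Big(\frac{\epsilon^2}{L^2}\log\frac{\mu\Delta}{\epsilon^2}\Big)^{1/3}\Big)$$

*oracle calls.*

*Proof* Apply Theorem 7.1 with $\tau=\epsilon/8$, $\rho=\epsilon/(2\mu)$ and $e(d)=\mu d^2/2$. Let $\bar x$ minimize the convex function $f+\mu\|\cdot-x\|^2$. Let $y$ be the point of the segment $[x,\bar x]$ at distance $d=\min\{\|\bar x-x\|,\rho\}$ from $x$. Convexity and (7.1) give
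$$\mu d^2\le f(x)-f(y)\le\mu d^2/2+\tau\rho .$$
Hence $d^2\le\rho^2/2$, so $\|\bar x-x\|<\rho$. Therefore $\|\nabla f_{1/(2\mu)}(x)\|=2\mu\|\bar x-x\|<\epsilon$. □

Li and Pan [17, Theorem 3.1] proved that $2^{-29}\mu L^2\Delta\epsilon^{-4}$ calls are necessary for this task when
$$\epsilon\le\frac{\min\{L,\sqrt{\mu\Delta}\}}{512}\qquad\text{and}\qquad\Delta\le\frac{L^2}{\mu}\exp\Big(\frac{L^2}{200\epsilon^2}\Big).$$
For $\Delta=(L^2/\mu)\exp(AL^2/\epsilon^2)$, Corollary 7.1 gains the factor $C\exp(-A^{1/3}/C)$, which tends to zero as $A\to\infty$. So the exponent $L^2/\epsilon^2$ in their restriction cannot be replaced by one of larger order. By Theorem 6.1 with $\omega(t)=\mu t/2$, a single weakly convex constraint that must be satisfied restores the linear dependence on $\Delta$ for arbitrarily large gaps. We do not know whether the exponent $1/3$ in Theorem 7.1 is optimal.

## References

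1. Bates, S., Johnson, W.B., Lindenstrauss, J., Preiss, D., Schechtman, G.: Affine approximation of Lipschitz functions and nonlinear quotients. Geom. Funct. Anal. **9**, 1092–1127 (1999)
2. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
3. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
4. Daniilidis, A., Georgiev, P.: Approximate convexity and submonotonicity. J. Math. Anal. Appl. **291**, 292–301 (2004)
5. Davis, D., Drusvyatskiy, D.: Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. **29**, 207–239 (2019)
6. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
7. Goffin, J.-L., Kiwiel, K.C.: Convergence of a simple subgradient level method. Math. Program. **85**, 207–211 (1999)
8. Grimmer, B., Jia, Z.: Goldstein stationarity in Lipschitz constrained optimization. arXiv:2310.03690 (2023)
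9. Hare, W., Sagastizábal, C., Solodov, M.: A proximal bundle method for nonsmooth nonconvex functions with inexact information. Comput. Optim. Appl. **63**, 1–28 (2016)
10. Hooke, R., Jeeves, T.A.: "Direct search" solution of numerical and statistical problems. J. ACM **8**, 212–229 (1961)
11. Huang, M., Niu, H.-M., Lin, S.-D., Yin, Z.-R., Yuan, J.-L.: A redistributed proximal bundle method for nonsmooth nonconvex functions with inexact information. J. Ind. Manag. Optim. **19**, 8691–8708 (2023)
12. Jia, Z., Grimmer, B.: First-order methods for nonsmooth nonconvex functional constrained optimization with or without Slater points. arXiv:2212.00927 (2022)
13. Jones, P.W.: Rectifiable sets and the traveling salesman problem. Invent. Math. **102**, 1–15 (1990)
14. Kong, S., Lewis, A.S.: The cost of nonconvexity in deterministic nonsmooth optimization. arXiv:2210.00652 (2022)
15. Kornowski, G.: The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780 (2026)
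16. Lemaréchal, C., Nemirovskii, A., Nesterov, Y.: New variants of bundle methods. Math. Program. **69**, 111–147 (1995)
17. Li, J., Pan, S.: Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246 (version of November 2026)
18. Liao, F.-Y., Zheng, Y.: A proximal descent method for minimizing weakly convex optimization. Preprint (2025)
19. Liu, K., Wu, Q.: Large initial gaps in weakly convex optimization. arXiv:2612.06342 (2026)
20. Lv, J., Pang, L.-P., Meng, F.-Y.: A proximal bundle method for constrained nonsmooth nonconvex optimization with inexact information. J. Glob. Optim. **70**, 517–549 (2018)
21. Nedić, A., Bertsekas, D.P.: The effect of deterministic noise in subgradient methods. Math. Program. **125**, 75–99 (2010)
22. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
23. Noll, D.: Bundle method for non-convex minimization with inexact subgradients and function values. In: Computational and Analytical Mathematics, pp. 555–592. Springer, New York (2013)
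24. Polyak, B.T.: Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys. **9**(3), 14–29 (1969)
25. Sagastizábal, C., Solodov, M.: An infeasible bundle method for nonsmooth convex constrained optimization without a penalty function or a filter. SIAM J. Optim. **16**, 146–169 (2005)
26. Woodworth, B., Srebro, N.: Lower bound for randomized first order convex optimization. Preprint (2017)
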